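\documentclass[aps,prl,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{Spherical spin glasses in the low-load Hopfield model and in Dvoretzky's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Summing over the visible spins of a Hopfield model with Gaussian patterns leaves a landscape $F(Gy)$ on the sphere of the hidden layer, with $F$ convex and $G$ an $N\times M$ Gaussian matrix. When $F$ is a norm, this is the landscape of Dvoretzky's theorem. For any convex $1$-Lipschitz $F$ we compare it, uniformly in $N$ and up to $o(\sqrt M)$, with the spherical spin glass of the same mean and covariance. We prove that (i) its expected minimum is never below that of the spin glass, which sharpens Gordon's inequality, and that (ii) its extrema and free energies equal those of the spin glass if the two tails of the single variable $F(g)$ are asymptotically symmetric at a scale much larger than $\sqrt M$. Symmetry at scales just below $\sqrt M$ is necessary. The same methods (iii) turn any central limit theorem for convex functions with tight gradients into a joint one, (iv) give the $\sqrt{M/N}$ term of the Hopfield pressure, for $\log N\ll M\ll N$ and any bounded visible layer whose random-field pressure has no corner at zero replica number, and (v) give the exact constants in Dvoretzky's theorem for random sections of $\ell_p$ and Schatten balls, for $1\ll M\ll N$ if $p\le2$ and in a smaller range if $2<p<\infty$.
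\end{abstract}

\maketitle

\paragraph{Introduction.}
Let the $M$ patterns of a Hopfield model \cite{Hop82} be the columns of an $N\times M$ matrix $G$ of independent standard Gaussians, and let $\nu$ be the law of the visible spins. The partition function is
\begin{equation}\label{eq:Z}
Z=\int\exp\Big(\frac{\beta}{2N}|G^{\top}\sigma|^2\Big)\,\nu(d\sigma).
\end{equation}
For independent Ising spins and a fixed load $\alpha=M/N$, Camilli, Contucci and Mingione \cite{CCM} found the limit of the pressure by splitting the Hubbard--Stratonovich layer into a radius and a direction. General product priors for non-convex models are treated in \cite{BCHIM}, and binary patterns in \cite{Ali}. If one fixes the radius and sums over the visible spins, what remains is a random function on the unit sphere $\Sp$ of $\R^M$,
\begin{equation}\label{eq:land}
y\longmapsto F(Gy),\qquad F:\R^N\to\R\ \text{convex}.
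\end{equation}

At zero temperature $F$ is a support function, the $\ell_1$ norm for Ising spins. For a norm, the oscillation of \eqref{eq:land} is the distortion of a random subspace in Milman's proof of Dvoretzky's theorem \cite{Mil71,FLM77}. If the norm is $1$-Lipschitz, Gordon's inequality \cite{Gor85} places the expected maximum and minimum within $\sqrt M$ of $\E F(g)$, where $g$ is standard Gaussian. Finer estimates for $\ell_p$ and Schatten norms hold up to unspecified constants \cite{PVZ17,ASW11}.

Our starting point is the inequality $r^2\,\E\,{\rm sech}^4(rz)>\E\tanh^2(rz)$, $z\sim\mathcal N(0,1)$, from which \cite{CCM} deduces replica symmetry breaking. It is also the zero-temperature instability condition of a \emph{spherical} model, the one with the covariance of $\log\cosh(rz)$. This suggests asking when \eqref{eq:land} is a spherical spin glass.

Existing methods address this question under structural assumptions. If $F$ is a sum over coordinates, \eqref{eq:land} is a perceptron \cite{OAI,CCGM}. Its Gaussian approximation is then a classical matter \cite{CCK14}, similar to the one for diluted models \cite{DMS17}. If $F$ has a small Hessian, Stein's method applies \cite{Cha09,NPV14}. We show that convexity makes both assumptions unnecessary. One inequality holds for every convex Lipschitz function, and equality is decided by the law of one real random variable.

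\paragraph{The result.}
Throughout, $M\ge2$, $\bar F=F-\E F(g)$, and $\|\cdot\|_q$ is the Gaussian $L^q$ norm. The covariance of \eqref{eq:land} is $\xi_F(y\cdot y')$, where
\begin{equation}\label{eq:xi}
\xi_F(\rho)=\E\,\bar F(g)\,\bar F\big(\rho g+\sqrt{1-\rho^2}\,g'\big)=\sum_{k\ge1}c_k\rho^k .
\end{equation}
Here $g'$ is an independent copy of $g$ and $c_k\ge0$ is the variance of the $k$th Wiener chaos of $F$, so that $\xi_F'(1)=\|\nabla F\|_2^2$. For any such series $\xi$, the spherical spin glass $H_\xi$ is the centered Gaussian field on $\Sp$ with covariance $\xi(y\cdot y')$. Its ground-state energy is \cite{CS92,Tal06,CS17,JT17}
\begin{equation}\label{eq:GS}
\lim_{M\to\infty}\frac{\E\max H_\xi}{\sqrt M}=\cE(\xi):=\frac12\inf_\chi\Big\{\xi'(0)\chi(0)+\int_0^1\Big(\xi''\chi+\frac1\chi\Big)\Big\},
\end{equation}
the infimum being over positive, nonincreasing, concave $\chi$ on $[0,1]$. Constant $\chi$ gives the replica-symmetric value $\sqrt{\xi'(1)}$. Lowering $\chi$ near $1$ improves on it whenever $\xi''(1)>\xi'(1)$. If $\xi'(0)=0$ and $(\xi'')^{-1/2}$ is concave, that function is optimal and $\cE(\xi)=\int_0^1\sqrt{\xi''}$.

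\begin{theorem}\label{th:min}
There is a sequence $\eps_M\to0$ such that, for all $N$ and $M$ and every convex $1$-Lipschitz $F:\R^N\to\R$,
\begin{equation}\label{eq:min}
\E\min_{y\in\Sp}F(Gy)\ \ge\ \E F(g)-\sqrt M\,\big(\cE(\xi_F)+\eps_M\big).
\end{equation}
\end{theorem}

Since $\cE(\xi_F)\le\|\nabla F\|_2\le1$, this sharpens Gordon's lower bound at every load. For a norm, $\xi_F$ is even, so the first of these inequalities is strict unless $\xi_F$ is quadratic.

To state when \eqref{eq:min} is an equality, define the \emph{skewness at scale} $\lambda>0$ by
\begin{equation}\label{eq:S}
S_F(\lambda)=\frac1{\lambda^2}\log\frac{\E e^{\lambda\bar F(g)}}{\E e^{-\lambda\bar F(g)}} .
\end{equation}
It is nonnegative for convex $F$. For a probability measure $\mu$ on $\Sp$ and a real $\gamma\ne0$, let $\Pi(X)=\gamma^{-1}\log\int e^{\gamma X(y)}\mu(dy)$. We also allow $\gamma=\pm\infty$, which gives the maximum and the minimum over the support of $\mu$.

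\begin{theorem}\label{th:univ}
Let $F$ be convex and Lipschitz, with $\|\nabla F\|_{2M}\le1$. Let $\lambda>0$ and $\eta=S_F(\lambda)+\sqrt M/\lambda$. Then, for all $\gamma$ and $\mu$,
\begin{equation}\label{eq:univ}
\big|\E\,\Pi\big(\bar F(G\,\cdot)\big)-\E\,\Pi(H_{\xi_F})\big|\le C\eta^{1/9}\sqrt M ,
\end{equation}
with $C$ an absolute constant. In particular, if $M\to\infty$ and $\eta\to0$, the expected maximum and minimum of \eqref{eq:land} are
\begin{equation}\label{eq:ext}
\E F(g)\pm\sqrt M\,\big(\cE(\xi_F)+o(1)\big).
\end{equation}
Conversely, take a sequence of convex $1$-Lipschitz functions, with $M\to\infty$. If the left side of \eqref{eq:univ} is $o(\sqrt M)$ for $\gamma=\pm\infty$, uniformly in $\mu$, then $\lim_{\eps\to0}\limsup S_F(\eps\sqrt M)=0$.
\end{theorem}

The function $F(x)=|x_1|$ shows what a skewed law does. Its landscape has maximum about $\sqrt M$ and minimum $0$, whereas $\cE(\xi_F)=0.955\ldots$

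\paragraph{The mechanism.}
Write $g$ as the endpoint of a Brownian motion and add an adapted drift $u$. The mean of $F$ at the new endpoint is a convex function on the Hilbert space of drifts. The two exponential moments in \eqref{eq:S} measure how fast this function can increase and decrease. If the two rates agree, convexity forces it to be nearly linear. The response of $F$ to every perturbation of entropy much smaller than $\lambda^2$ is then linear. Convexity has been used in a related way to bound the tails of $F(g)$ \cite{PV18,Che23}; here we need the case of near equality.

Linear response implies smoothness. The Moreau envelope
\begin{equation}\label{eq:moreau}
F_\tau(x)=\min_v\Big\{F(x+v)+\frac{|v|^2}{2\tau}\Big\}
\end{equation}
has Hessian between $0$ and $1/\tau$. We prove that, if $\|\nabla F\|_2\le1$ and $\tau\le\lambda/8$,
\begin{equation}\label{eq:key}
\log\E\,e^{\theta(\bar F-\bar F_\tau)(g)}\le\theta^2\Big(64S_F(\lambda)+\frac{16\tau}{\lambda}\Big)\qquad\text{for }|\theta|\le\frac\tau2 .
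\end{equation}
For $\sqrt M\ll\tau\ll\lambda$, this lets us replace $F$ by $F_\tau$ at $e^{O(M)}$ points at once, and Stein's method applies to $F_\tau$.

Chatterjee's second-order Poincar\'e inequality \cite{Cha09} says that a small Hessian implies Gaussian fluctuations. Equation \eqref{eq:key} is a converse for convex functions. At fixed $M$ it gives the following analogue of the Peccati--Tudor theorem \cite{PT05}, with convexity in place of a fixed chaos.

\begin{theorem}\label{th:clt}
Let $F_N:\R^N\to\R$ be convex, with $|\nabla F_N(g)|$ tight and $F_N(g)\to\mathcal N(0,1)$ in law. Then $F_N(g)-f_N(g)\to0$ in probability for some convex $f_N$ whose Hessians tend to zero uniformly in operator norm. For fixed $M$ and $y_1,\dots,y_k\in\Sp$, every subsequential limit of $(F_N(Gy_i))_{i\le k}$ is a Gaussian vector.
\end{theorem}

Theorem~\ref{th:min} uses only one half of this picture: a convex function lies above its tangent. This bounds the one-body term of a Guerra interpolation by its Gaussian counterpart.

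\paragraph{The Hopfield model at low load.}
Let $\nu=\nu_N$ be any probability measure on the ball of radius $\sqrt N$, and $\cF(h)=\log\int e^{h\cdot\sigma}\nu(d\sigma)$. The pressure of the visible layer alone, in a Gaussian field of strength $r$ and with replica number $t$, is
\[
\phi_N(r,t)=\frac1{Nt}\log\E e^{t\cF(rg)},\qquad \phi_N(r,0)=\frac1N\E\cF(rg).
\]
Let $\xi_r$ be the series \eqref{eq:xi} of $\cF(r\,\cdot)/\sqrt N$. The skewness of this function at scale $t\sqrt N$ is the quotient in
\begin{equation}\label{eq:corner}
\lim_{t\downarrow0}\ \limsup_{N\to\infty}\ \sup_{0\le r\le2\beta}\ \frac{\phi_N(r,t)+\phi_N(r,-t)-2\phi_N(r,0)}{t}=0 .
\end{equation}
The condition says that the pressure has no corner at $t=0$.

\begin{theorem}\label{th:hop}
Fix $\beta>0$ and assume \eqref{eq:corner}. If $\log N\ll M\ll N$, then
\begin{equation}\label{eq:hop}
\frac1N\E\log Z=\max_{0\le r\le2\beta}\Big\{\phi_N(r,0)-\frac{r^2}{2\beta}+\sqrt\alpha\;\cE(\xi_r)\Big\}+o(\sqrt\alpha).
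\end{equation}
Condition \eqref{eq:corner} holds for every Ising chain $\nu(\sigma)\propto\exp\sum_{i<j}J_{ij}\sigma_i\sigma_j$ with $|J_{ij}|\le J|i-j|^{-a}$, for any fixed $J$ and $a>3/2$.
\end{theorem}

The exponent $3/2$ is the one at which a random field rounds the transition of the chain \cite{AW90}. Our proof uses no decay of correlations.

For independent Ising spins and $\beta>1$, the optimal radius tends to the root $r$ of $\beta\,\E\,{\rm sech}^2(rz)=1$. The limit pressure of \cite{CCM} is therefore $\E\log\cosh(rz)-r^2/2\beta+\sqrt\alpha\,\cE(\xi_r)+o(\sqrt\alpha)$. Here $\xi_r'(1)=r^2\E\tanh^2(rz)$ and $\xi_r''(1)=r^4\E\,{\rm sech}^4(rz)$, which accounts for the coincidence noted in the introduction.

\paragraph{The constants in Dvoretzky's theorem.}
Fix $1\le p<\infty$. Let $\|\cdot\|$ be the $\ell_p$ norm on $\R^d$, with $N=d$, or the Schatten $p$-norm on real $d\times d$ matrices, with $N=d^2$. In the two cases set, respectively,
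\begin{equation}\label{eq:mix}
\xi_p(\rho)=\sum_{k\ge1}\frac{\rho^{2k}}{(2k)!}\prod_{j=1}^{k-1}(p-2j)^2,\qquad
\xi_p(\rho)=\sum_{k\ge1}\frac{k\rho^{2k}}2\prod_{j=1}^{k-1}\Big(\frac{p-2j}{p+2j+2}\Big)^2 .
\end{equation}

\begin{theorem}\label{th:dvo}
Let $M\to\infty$, with $M\ll N$ if $p\le2$ and $M\ll Nd^{-(p-2)/(p-1)}$ if $p>2$. Then, in probability, the maximum and minimum over $\Sp$ of $\|Gy\|/(\E\|g\|^p)^{1/p}$ are $1\pm(\cE(\xi_p)+o(1))\sqrt{M/N}$. For a uniformly random subspace $V$ of dimension $M$,
\begin{equation}\label{eq:dvo}
\frac{\max_{x\in V,\,|x|=1}\|x\|}{\min_{x\in V,\,|x|=1}\|x\|}=1+\Big(2\,\cE\big(\xi_p-\tfrac12\rho^2\big)+o(1)\Big)\sqrt{\frac MN}.
\end{equation}
\end{theorem}

For these two families a smooth approximation can be written down directly, and the proof does not need \eqref{eq:key}.

At $p=1$ the first constant is a single integral. For $\ell_1$ one has $\xi_1''=(1-\rho^2)^{-1/2}$, so
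\[
\cE(\xi_1)=\int_0^1(1-\rho^2)^{-1/4}d\rho=\frac{2\sqrt\pi\,\Gamma(3/4)}{\Gamma(1/4)}=1.198\ldots,
\]
against Gordon's $\sqrt{\pi/2}=1.253\ldots$ Since $\max_y\|Gy\|_{\ell_1}=\max_{\sigma\in\{\pm1\}^N}|G^\top\sigma|$, this also gives the low-load ground state of the model of \cite{CCM}.

For the nuclear norm,
\[
\xi_1''(\rho)=\frac94\sum_{k\ge1}\frac{\rho^{2k-2}}{2k+1}\Big(1+\frac1{(2k-1)(2k+1)}\Big).
\]
The coefficients are sums of products of Hausdorff moment sequences, so $\xi_1''$ is a positive mixture of the functions $(1-t\rho^2)^{-1}$, $t\in[0,1]$. Thus $(\xi_1'')^{-1/2}$ is a power mean of order $-2$ of the concave functions $\sqrt{1-t\rho^2}$. It is therefore concave, and again $\cE(\xi_1)=\int_0^1\sqrt{\xi_1''}$.

\paragraph{Discussion.}
A one-point condition thus determines the whole thermodynamics of a convex landscape, and the Wiener chaos spectrum of $F$ is its $p$-spin mixture. Our errors are measured in units of the gradient. The results therefore do not give the leading distortion for superconcentrated norms such as $\ell_\infty$. Three questions remain open here: whether \eqref{eq:min} holds with a multiplicative error, whether tightness of the gradient is needed in Theorem~\ref{th:clt}, and what replaces \eqref{eq:hop} when phases of the visible layer coexist.

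\appendix

\section{Three Gaussian estimates}\label{app:tools}

\emph{Chaining.} We use the rotation argument of \cite{Pis86,Sch89}. If $y_s$ moves at unit speed on a great circle, then $\frac d{ds}f(Gy_s)=\nabla f(Gy_s)\cdot G\dot y_s$, and $G\dot y_s$ is a standard Gaussian vector independent of $Gy_s$. Hence, for locally Lipschitz $f$ and $q\ge2$,
\begin{equation}\label{eq:mom}
\|f(Gy)-f(Gy')\|_q\le C\sqrt q\,|y-y'|\,\|\nabla f\|_q,\qquad \|\bar f\|_q\le C\sqrt q\,\|\nabla f\|_q .
\end{equation}
The second bound follows from the first by taking $y\perp y'$.

For $\eps\le1$ the sphere has an $\eps$-net of at most $(3/\eps)^M$ points. Chain along nets of mesh $\eps2^{-j}$ with $q=2M$. There are at most $(C2^j/\eps)^M$ links at step $j$, so their expected maximum is at most $C\sqrt M(\eps2^{-j})^{1/2}\|\nabla f\|_{2M}$. Summing over $j$ gives
\begin{equation}\label{eq:chain}
\E\max_{|y-y'|\le\eps}|f(Gy)-f(Gy')|\le C\sqrt{\eps M}\,\|\nabla f\|_{2M},\qquad
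\E\max_y|\bar f(Gy)|\le C\sqrt M\,\|\nabla f\|_{2M}.
\end{equation}
The same bounds hold for $H_\xi$, with $\sqrt{\xi'(1)}$ in place of $\|\nabla f\|_{2M}$.

\emph{Ground states.} We take \eqref{eq:GS} from \cite{CS17,JT17} for polynomial $\xi$. By rotation invariance, the linear term acts as an external field.

\begin{lemma}\label{lem:GS}
On the set $\{\xi'(1)\le1\}$, the convergence in \eqref{eq:GS} is uniform, and $\cE$ is continuous under convergence of the coefficients.
\end{lemma}

\begin{proof}
Split $\xi=\xi_{\le k}+\xi_{>k}$ by degree. Since $\xi_{>k}(1)\le1/k$, chaining and a union bound on a net give $\E\max|H_{\xi_{>k}}|\le\delta_k\sqrt M$, with $\delta_k\to0$ independent of $\xi$ and $M$. For degree at most $k$, the quantity $M^{-1/2}\E\max H_\xi$ is Lipschitz in $(\sqrt{c_i})_{i\le k}$, uniformly in $M$. So $M^{-1/2}\E\max H_\xi$ converges uniformly to the continuous function $\lim_k\cE(\xi_{\le k})$. Replacing $\chi$ by $\min(\chi,A)$ and optimizing $A$ gives $0\le\cE(\xi)-\cE(\xi_{\le k})\le\sqrt{\xi_{>k}'(1)}$, which identifies this limit.
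\end{proof}

\emph{Functions with a small Hessian.} The interpolation below is that of \cite{NPV14}.

\begin{lemma}\label{lem:stein}
Let $\nabla f$ be $\kappa$-Lipschitz, with $\|\nabla f\|_{2M}\le1$. Let $\mu$ be supported on a set $T$ of at most $(3/\eps)^M$ points. For any $\xi$, put $\Delta=\kappa\sqrt M/\eps+\sup_{[-1,1]}|\xi_f-\xi|$. Then, for all $\gamma$,
\[
\big|\E\,\Pi(\bar f(G\,\cdot))-\E\,\Pi(H_\xi)\big|\le C\sqrt{\Delta\log|T|}.
\]
\end{lemma}

\begin{proof}
Let $X(y)=\bar f(Gy)$, and set
\[
v(x)=\int_0^1\E\nabla f\big(\rho x+\sqrt{1-\rho^2}g\big)d\rho,\qquad \Gamma_{yy'}=(y\cdot y')\,\nabla f(Gy)\cdot v(Gy').
\]
The Gaussian covariance identity reads $\E[X(y')\varphi(G)]=\E\la v(Gy')y'^{\top},\nabla\varphi(G)\ra$. It gives $\E\Gamma_{yy'}=\xi_f(y\cdot y')$ and, for $H_\xi$ independent of $G$,
\begin{equation}\label{eq:stein}
\frac d{dt}\E\,\Pi\big(\sqrt tX+\sqrt{1-t}H_\xi\big)=\frac12\sum_{y,y'\in T}\E\big[\partial_y\partial_{y'}\Pi\cdot\big(\Gamma_{yy'}-\xi(y\cdot y')\big)\big].
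\end{equation}
As a function of $G$, $\Gamma_{yy'}$ has gradient at most $\kappa(|\nabla f(Gy)|+|v(Gy')|)$, whose $L^{2M}$ norm is at most $2\kappa$. By \eqref{eq:mom}, $\E\max_{y,y'}|\Gamma_{yy'}-\E\Gamma_{yy'}|\le C|T|^{1/M}\kappa\sqrt M$. Since $\sum|\partial_y\partial_{y'}\Pi|\le2|\gamma|$, the difference in the lemma is at most $C|\gamma|\Delta$.

This suffices for $|\gamma|\le\gamma_0=\sqrt{\log|T|/\Delta}$. For $\gamma>\gamma_0$, put $V=\gamma^{-1}\log\mu$. Then $\Pi(X)$ is within $\log|T|/\gamma_0$ of $\gamma_0^{-1}\log\sum_ye^{\gamma_0(X+V)(y)}$, and the previous bound applies to the latter. Negative $\gamma$ is symmetric, and $\gamma=\pm\infty$ is a limit.
\end{proof}

\section{From symmetric tails to the spin glass}\label{app:rigid}

Let $B$ be a Brownian motion in $\R^N$. Adapted drifts $u$ form a Hilbert space with norm $\|u\|^2=\E\int_0^1|u_t|^2dt$; write $U=\int_0^1u_tdt$. For Lipschitz $f$, the Bou\'e--Dupuis--Borell formula \cite{BD98,Bor00} states that
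\begin{equation}\label{eq:BD}
\log\E e^{f(B_1)}=\sup_u\big\{\E f(B_1+U)-\tfrac12\|u\|^2\big\}.
\end{equation}
Let $a^f_t=\E[\nabla f(B_1)\,|\,B_s,s\le t]$. Clark's formula $\bar f(B_1)=\int_0^1a^f_t\cdot dB_t$ gives $\|a^f\|=\|\bar f\|_2$ and $\E|a^f_t|^2=\xi_f'(t)$. Define the nonlinear part of the response,
\[
\cR_f(u)=\E\bar f(B_1+U)-\la a^f,u\ra=\E\big[f(B_1+U)-f(B_1)-\nabla f(B_1)\cdot U\big].
\]
It is linear in $f$. If $f$ is convex, then $\cR_f$ is convex, continuous and nonnegative, and $\cR_f(0)=0$.

\begin{lemma}\label{lem:lin}
Let $F$ be convex and Lipschitz, and $S=S_F(\lambda)$. Then $S\ge0$ and, for every $u$,
\[
0\le\cR_F(u)\le\sqrt{8S}\,\|u\|+4\|u\|^2/\lambda .
\]
\end{lemma}

\begin{proof}
Write $a=a^F$ and $\cR=\cR_F$. Completing the square in \eqref{eq:BD} for $\pm\lambda\bar F$ gives $\lambda^2S=A_++A_-$, where
\[
A_+=\sup_u\big\{\lambda\cR(u)-\tfrac12\|u-\lambda a\|^2\big\},\qquad A_-=\inf_u\big\{\lambda\cR(u)+\tfrac12\|u+\lambda a\|^2\big\}.
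\]
Both are nonnegative. By strong convexity the infimum is attained at some $u_0$, and $e=\|u_0+\lambda a\|\le\lambda\sqrt{2S}$. For any $u$, convexity gives
\[
2\lambda\cR(u)\le\lambda\cR(u_0)+\lambda\cR(2u-u_0)\le A_--\tfrac12e^2+A_++\tfrac12(2\|u\|+e)^2\le\big(\lambda\sqrt S+\sqrt2\,\|u\|\big)^2 .
\]
For $\|u\|\ge\lambda\sqrt{S/2}$ this yields $\cR(u)\le4\|u\|^2/\lambda$. For smaller $u$, convexity on the ray through $u$ and $\cR(0)=0$ then yield $\cR(u)\le\sqrt{8S}\|u\|$.
\end{proof}

\emph{Proof of \eqref{eq:key}.} The envelope $F_\tau$ is convex and has a $1/\tau$-Lipschitz gradient. Almost everywhere, $|\nabla F_\tau|\le|\nabla F|$ and $F-\frac\tau2|\nabla F|^2\le F_\tau\le F$. Thus $D=F-F_\tau$ satisfies $D\ge0$ and $\E D(g)\le\tau/2$, and $0\le\cR_{F_\tau}(u)\le\|u\|^2/2\tau$. By Lemma~\ref{lem:lin},
\[
0\le\E D(B_1+U)\le\frac\tau2+\la a^D,u\ra+\sqrt{8S}\,\|u\|+\frac{4\|u\|^2}\lambda .
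\]
Taking $u$ opposite to $a^D$, of norm $\sqrt{\tau\lambda/8}$, we find
\begin{equation}\label{eq:varD}
\|\bar D\|_2=\|a^D\|\le\sqrt{8S}+\sqrt{8\tau/\lambda}.
\end{equation}
Since $\tau\le\lambda/8$, we also have $|\cR_D|\le\max(\cR_F,\cR_{F_\tau})\le\sqrt{8S}\|u\|+\|u\|^2/2\tau$. With $s=\sqrt{32S}+\sqrt{8\tau/\lambda}$, it follows that
\[
|\E\bar D(B_1+U)|\le s\|u\|+\|u\|^2/2\tau .
\]
For $|\theta|\le\tau/2$, formula \eqref{eq:BD} now gives $\log\E e^{\theta\bar D}\le\sup_{x\ge0}(|\theta|sx-x^2/4)=\theta^2s^2$. This proves \eqref{eq:key}.

\emph{Proof of \eqref{eq:univ} and \eqref{eq:ext}.} The functional $\Pi$ is $1$-Lipschitz in the supremum norm, so by \eqref{eq:chain} we may assume $\eta\le1/64$. Set $\eps=\eta^{1/4}$ and $\tau=\sqrt{M/\eta}$, so that $\tau/\lambda\le\sqrt\eta\le1/8$. We make three replacements.

First, push $\mu$ onto an $\eps$-net $T$. By \eqref{eq:chain}, this changes both terms of \eqref{eq:univ} by at most $C\sqrt{\eps M}$.

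Second, replace $F$ by $F_\tau$. Applying \eqref{eq:key} with $\theta=\pm\sqrt M/(2\eps)$ bounds the cost:
\[
\E\max_{y\in T}|\bar D(Gy)|\le\frac{\log(2|T|)}{|\theta|}+C|\theta|\eps^2\le C\sqrt M\,\eps\log(3/\eps).
\]

Third, apply Lemma~\ref{lem:stein} with $f=F_\tau$ and $\xi=\xi_F$. By \eqref{eq:varD}, $|\xi_F-\xi_{F_\tau}|\le2\|\bar D\|_2\le C\eps$. Also $\sqrt M/(\tau\eps)=\eps$, so $\Delta\le C\eps$.

The total error is at most $C\sqrt{M\eps\log(3/\eps)}\le C\eta^{1/9}\sqrt M$. Equation \eqref{eq:ext} follows from Lemma~\ref{lem:GS}.

\emph{The converse.} Pass to a subsequence along which $\|\bar F\|_2\to\sigma$. For small $a>0$, a greedy packing gives a set $T\subset\Sp$ of $\lceil e^{aM}\rceil$ points with mutual overlaps at most $\rho=C\sqrt a$ in absolute value. The hypothesis and the Sudakov--Fernique inequality give
\[
\E\max_{y\in T}\pm\bar F(Gy)=\sqrt{2aM}\,\big(\sigma+O(\rho)\big)+o(\sqrt M).
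\]
Let $\lambda=\eps\sqrt M$. For the lower tail, use $\log\E e^{-\lambda\bar F}\ge\lambda\,\E\max_T(-\bar F)-\log|T|$ with $a=\eps^2\sigma^2/2$. It gives
\[
\log\E e^{-\lambda\bar F}\ge\tfrac12\lambda^2(\sigma^2-C\eps)-o(M).
\]
For $\sigma=0$ this follows from Jensen's inequality.

For the upper tail, let $A$ be a set of Gaussian measure $e^{-aM}$ on which $F$ is largest, and $t_a=\inf_A\bar F$. By hypercontractivity, $\mathbb P(Gy\in A,Gy'\in A)\le e^{-2aM/(1+\rho)}$ for distinct $y,y'\in T$. The second moment method gives $\mathbb P(\max_T\bar F(Gy)\ge t_a)\ge\frac12e^{-2a\rho M}$. Gaussian concentration of the maximum then yields
\[
t_a\le\sqrt{2aM}\,(\sigma+Ca^{1/4})+o(\sqrt M).
\]
By monotonicity of $t_a$, this is uniform for $a\le8\eps^2$. Concentration also gives $t_a\le\sqrt{2aM}$ for all $a$. So in $\E e^{\lambda\bar F}=\int_0^\infty e^{\lambda t_a-aM}M\,da$, the range $a\ge8\eps^2$ contributes $O(1)$. We obtain $\log\E e^{\lambda\bar F}\le\frac12\lambda^2(\sigma+C\sqrt\eps)^2+o(M)$. Together, the two bounds give $\limsup S_F(\eps\sqrt M)\le C\sqrt\eps$.

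\emph{Proof of Theorem~\ref{th:clt}.} Fix $\eps<1/2$ and choose $L$ with $\mathbb P(|\nabla F_N|>L)\le\eps$ for all $N$. Let $F^L_N$ be the supremum of the affine minorants of $F_N$ with slope at most $L$. It is convex and $L$-Lipschitz, it is at most $F_N$, and it equals $F_N$ with probability at least $1-\eps$. By Gaussian concentration, its mean and each of its exponential moments are bounded in $N$.

Every limit law of $F_N^L(g)$ is stochastically below $\mathcal N(0,1)$. Hence, for $\lambda>0$,
\[
\limsup_N\E e^{\lambda F^L_N}\le e^{\lambda^2/2}\le\liminf_N\E e^{-\lambda F^L_N},
\]
and so $\limsup_NS_{F_N^L}(\lambda)\le C_L/\lambda$. Choose $\lambda_N\to\infty$ along which the skewness tends to zero, and apply \eqref{eq:varD} to $F^L_N/L$ with $\tau=\sqrt{\lambda_N}$. It shows that $F^L_N$ is within $o(1)$ in $L^2$ of a convex $L$-Lipschitz function with Hessian $o(1)$.

For that function, \eqref{eq:stein} holds with $\Pi$ replaced by any test function having bounded second derivatives, and ${\rm Var}\,\Gamma_{yy'}\to0$. Its joint limits are therefore Gaussian. Letting $\eps\to0$, with a diagonal choice of $f_N$, proves both claims.

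\section{The lower bound}\label{app:min}

We prove Theorem~\ref{th:min} by a Guerra interpolation \cite{Gue03}, examined at contact points as in \cite{Mou21}. A bound of this type for coordinate sums is in \cite{CCGM}. Overlap concentration at each level of the hierarchy is used in \cite{BM26}, and the covariance estimate in (c) follows \cite{Eld20}.

By mollification and Lemma~\ref{lem:GS}, we may assume that $F$ is smooth with bounded derivatives. We take $\E F(g)=0$ and write $\xi=\xi_F$.

\emph{(a) The interpolation.} Fix $\beta,\kappa>0$ and an integer $K$. Put $\delta=1/(K+2)$ and $m_k=(k+1)\delta$ for $0\le k\le K+1$. Given $0=q_0\le\dots\le q_K<q_{K+1}=1$, let $m(s)=m_k$ on $(q_{k-1},q_k]$ and $\chi(s)=\int_s^1m$.

Let $W=-\beta\sqrt MF$. Take independent standard Gaussians $w_k\in\R^N$ and $z_k\in\R^M$, and $y$ uniform on $\Sp$. For $t\in[0,1]$ and $b\in(0,\infty)^K$, set
\[
Y=\sqrt t\,Gy+\sqrt{1-t}\sum_{k=1}^{K+1}\sqrt{q_k-q_{k-1}}\,w_k,\qquad
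X_{K+1}=W(Y)+\sum_{k=1}^K\Big(\sqrt{Mb_k}\,z_k\cdot y-\frac{Mb_k}2\Big).
\]
Level $0$ consists of $G$, level $k\in\{1,\dots,K\}$ of $(w_k,z_k)$, and level $K+1$ of $(w_{K+1},y)$. Define $X_{k-1}=m_k^{-1}\log\E e^{m_kX_k}$, averaging over level $k$ only. Put $\Psi(t,b)=X_{-1}/M$.

Let $\bE$ be the expectation under the probability density
\[
\prod_{k=0}^{K+1}e^{m_k(X_k-X_{k-1})}=\exp\Big(X_{K+1}-\delta\sum_{l=-1}^KX_l\Big),
\]
and let $\bE_l$ be its conditional version given levels $0,\dots,l$. Differentiating the recursion in a parameter, or in a variable of level at most $l$, gives
\begin{equation}\label{eq:der}
\partial X_l=\bE_l\,\partial X_{K+1},\qquad
\partial^2X_l\ge\bE_l\,\partial^2X_{K+1}+\delta\,{\bf Var}_l(\partial X_{K+1}).
\end{equation}
Write $\bar y_l=\bE_ly$ and $p_l=\bE|\bar y_l|^2$. For two copies that are conditionally independent given levels $0,\dots,l$, put $R_l=y\cdot y'$ and $Q_l=\nabla W(Y)\cdot\nabla W(Y')/M$. Then $|Q_l|\le\beta^2$. Moreover $\bE Q_l=\bE|\bE_l\nabla W|^2/M$ is nonnegative and nondecreasing in $l$.

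Gaussian integration by parts, with \eqref{eq:der}, gives
\begin{gather}
\bE_{k-1}[z_k\cdot y]=\sqrt{Mb_k}\Big(1-\delta\sum_{l=k}^K\bE_{k-1}|\bar y_l|^2\Big),\label{eq:ibp}\\
\partial_{b_k}\Psi=-\frac\delta2\sum_{l=k}^Kp_l,\qquad
\partial_t\Psi=-\frac\delta2\sum_{l=0}^K\bE\big[(R_l-q_l)Q_l\big].\label{eq:sum}
\end{gather}
The one-replica terms $\Delta W+|\nabla W|^2$ cancel in $\partial_t\Psi$ because the total variance of $Y$ does not depend on $t$. We study
\[
\Lambda(t,b)=\Psi(t,b)+\sum_{k=1}^K\Big(\frac{\delta b_k}2\sum_{l=k}^Kq_l+\kappa\log b_k\Big),\qquad \mathcal V(t)=\sup_b\Lambda(t,b).
\]

\emph{(b) The endpoints.} Let $P=M^{-1}\E\log\int_\Sp e^{W(Gy)}dy$. Jensen's inequality and the choice $b_k=\kappa$ give
\begin{equation}\label{eq:end1}
\mathcal V(1)\ge P-K\kappa\big(\tfrac12-\log\kappa\big).
\end{equation}

At $t=0$ the recursion splits into a $w$ part and a $z$ part. Iterating \eqref{eq:BD}, as in \cite{AC15}, shows that the $w$ part equals
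\begin{equation}\label{eq:tangent}
\sup_u\Big\{\E W(B_1+U)-\frac12\E\int_0^1\frac{|u_s|^2}{m(s)}ds\Big\}\le\frac12\int_0^1m(s)\,\E|a^W_s|^2ds=\frac{\beta^2M}2\int_0^1m\,\xi' .
\end{equation}
Here we used $\E W(B_1+U)\le\la a^W,u\ra$. This is the only use of convexity in the proof.

For the $z$ part, let $j(x)=x-1-\log x\ge0$ and $\chi_k=\chi(q_k)$. Set $d_k=1/\chi_0+\sum_{i=1}^km_ib_i$, which is at least $1$. The function $s\mapsto\int_\Sp e^{sh\cdot y}dy$ increases on $[0,\infty)$. Comparing $y$ with a vector $\zeta\sim\mathcal N(0,I_M/(Md_K))$ therefore gives
\[
\log\int_\Sp e^{h\cdot y}dy\le\log\frac{\E e^{h\cdot\zeta}}{\mathbb P(|\zeta|\ge1)}\le\frac{|h|^2}{2Md_K}+\frac M2j(d_K)+C\log(Md_K).
\]
Applied to $|h|^2/(2Md_K)$, with $h=\sum_k\sqrt{Mb_k}z_k$, the recursion gives $\frac M2\sum_km_k^{-1}\log(d_k/d_{k-1})$.

Next, $1-\delta\sum_{l=k}^Kq_l=\chi_k+m_kq_k=\chi_{k-1}+m_kq_{k-1}$. Using $m_kb_k=d_k-d_{k-1}$ and $d_0\chi_0=1$, summation by parts gives
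\begin{multline*}
j(d_K)+\sum_{k=1}^K\Big[\frac1{m_k}\log\frac{d_k}{d_{k-1}}-b_k\Big(1-\delta\sum_{l=k}^Kq_l\Big)\Big]\\
=\int_0^{q_K}\frac{ds}{\chi(s)}+\log\chi_K-\sum_{k=1}^K\Big(\frac1{m_k}-\frac1{m_{k+1}}\Big)j(d_k\chi_k).
\end{multline*}
Consequently,
\begin{equation}\label{eq:end0}
\Lambda(0,b)\le\frac{\beta^2}2\int_0^1m\,\xi'+\frac12\int_0^{q_K}\frac1\chi-\frac\delta2j\big(d_K(1-q_K)\big)+\kappa\sum_k\log b_k+\frac{C\log(Md_K)}M .
\end{equation}
Since $b_k\le d_K/\delta$, the last three terms sum to at most $o(1)$ when $M\to\infty$ and then $\kappa\to0$. This holds uniformly in $b$, and uniformly in $q$ as long as $1-q_K$ is bounded below. Since $|\partial_t\Psi|\le\beta^2$, \eqref{eq:end0} also shows that $\mathcal V$ is Lipschitz and that its supremum is attained in $(0,\infty)^K$.

\emph{(c) The derivative at a maximizer.} The first-order condition is $\frac\delta2\sum_{l=k}^K(p_l-q_l)=\kappa/b_k$. It implies $b_k\ge2\kappa$. It also implies $\sum_{l=0}^K(p_l-q_l)\bE Q_l\ge0$, by summation by parts and $p_0\ge q_0$. By \eqref{eq:sum} and the envelope theorem, for almost every $t$,
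\begin{equation}\label{eq:Vprime}
\mathcal V'(t)\le\frac{\beta^2\delta}2\sum_{l=0}^K\bE|R_l-p_l| .
\end{equation}
In the rest of this step, $o(1)$ refers to $M\to\infty$ and depends only on $\delta$ and $\kappa$. Put $\Delta_k=p_k-p_{k-1}$.

The second-order condition in the variable $\sqrt{b_k}$, together with \eqref{eq:der}, gives $\delta\,{\bf Var}(z_k\cdot y)\le1+2\kappa/b_k\le2$. By \eqref{eq:ibp}, $\sum_{l=k}^K\bE_{k-1}|\bar y_l|^2$ has variance $o(1)$. Apply $\bE_{k-1}$ to the same sum at $k+1$ and subtract. This shows that $\bE_{k-1}|\bar y_k|^2=p_k+o(1)$ in $L^2$. The variable $\bE_{k-1}|\bar y_k|^2-|\bar y_{k-1}|^2$ is nonnegative with mean $\Delta_k$, so
\[
\bE\big||\bar y_{k-1}|^2-p_{k-1}\big|\le2\Delta_k+o(1).
\]

Let $C_l$ be the covariance of $y$ under $\bE_l$. The matrix $\bE_{k-1}[I-m_k\nabla^2_{z_k}X_k]$ is a Fisher information matrix, hence positive semidefinite. By \eqref{eq:der}, $\nabla^2_{z_k}X_k\succeq\delta Mb_kC_k$. Thus $\bE_{k-1}C_k\preceq(\delta^2Mb_k)^{-1}I$, and the law of total covariance gives $\bE\|C_{k-1}\|_{\rm op}\le\Delta_k+o(1)$. Finally,
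\[
\bE_l\big(R_l-|\bar y_l|^2\big)^2={\rm tr}\,C_l^2+2\,\bar y_l\cdot C_l\bar y_l\le2\|C_l\|_{\rm op}.
\]
These estimates give $\bE|R_l-p_l|\le4\sqrt{\Delta_{l+1}}+o(1)$ for $l<K$. Since $\sum_k\Delta_k\le1$, \eqref{eq:Vprime} yields $\mathcal V'\le3\beta^2\sqrt\delta+\beta^2o(1)$.

Combining this with \eqref{eq:end1} and \eqref{eq:end0}, and letting $\kappa\to0$ after $M\to\infty$, we obtain
\begin{equation}\label{eq:CS}
P\le\frac{\beta^2}2\int_0^1m\,\xi'+\frac12\int_0^{q_K}\frac1\chi+3\beta^2\sqrt\delta+o(1).
\end{equation}

\emph{(d) Zero temperature.} Fix $\eps\in(0,1)$. Take a trial function in \eqref{eq:GS} that is optimal up to $\eps$, add $\eps$ to it, and call the result $\tilde\chi$. Its value is at most $\cE(\xi)+2\eps$.

The function $\chi^*(s)=\min(\tilde\chi(s)/\beta,1-s)$ is concave, with slope in $[-1,0]$. It equals $\tilde\chi/\beta$ on some interval $[0,q^*)$ and $1-s$ on $[q^*,1]$, where $1-q^*\ge\eps/\beta$ for $\beta\ge1$. Choose $m$ by rounding $-(\chi^*)'$ up to $\{m_1,\dots,m_{K+1}\}$. Then $q_K\le q^*$ and $\chi\ge\chi^*$, and
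\[
\int_0^1m\,\xi'\le\xi'(0)\chi^*(0)+\int_0^1\xi''\chi^*+2\delta .
\]
So \eqref{eq:CS} gives $P\le\beta(\cE(\xi)+2\eps)+4\beta^2\sqrt\delta+o(1)$.

On the other hand, integrate over a cap of radius $\eps$ around the minimizer and use \eqref{eq:chain}. This gives
\[
P\ge-\beta\Big(M^{-1/2}\,\E\min_yF(Gy)+C\sqrt\eps\Big)-\log(3/\eps).
\]
Divide by $\beta$ and let $M\to\infty$, $\delta\to0$, $\beta\to\infty$ and $\eps\to0$, in this order. No error term depends on $N$ or $F$, so \eqref{eq:min} follows.

\section{The Hopfield pressure}\label{app:hop}

\emph{Removing the hidden entropy.} We have $Z=\E_he^{\cF(Gh)}$ with $h\sim\mathcal N(0,\beta I_M/N)$. Set
\[
\Theta(\beta)=\max_{h\in\R^M}\Big\{\cF(Gh)-\frac{N|h|^2}{2\beta}\Big\}.
\]
Shifting $h$ to the maximizer and applying Jensen's inequality gives $\log Z\ge\Theta(\beta)$. With $\beta'=(1+\alpha)\beta$, the bound $\cF(Gh)\le\Theta(\beta')+N|h|^2/2\beta'$ gives $\log Z\le\Theta(\beta')+\frac M2\log(1+1/\alpha)$.

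Since $|\nabla\cF|\le\sqrt N$, the maximizer satisfies $|h|\le\beta\|G\|_{\rm op}/\sqrt N$. Hence $\Theta'\le\|G\|_{\rm op}^2/2$, and
\[
\E\log Z=\E\Theta(\beta)+O\big(M\log(N/M)\big).
\]

\emph{The radius.} Write $h=ry$ with $y\in\Sp$. Outside an event of exponentially small probability, the optimal $r$ lies in $[0,2\beta]$. Restricting it to a grid of mesh $1/N$ costs $O(1)$. For each $r$, the function $\max_y\cF(rGy)$ is $2\beta\sqrt N$-Lipschitz in $G$. So exchanging $\E$ with the maximum over the grid costs $O(\sqrt{N\log N})$. All these errors are $o(\sqrt{NM})$.

Now apply Theorem~\ref{th:univ} to $\cF(r\,\cdot)/(2\beta\sqrt N)$ with $\lambda=2\beta t\sqrt N$, and let $t\to0$ after $N\to\infty$. By \eqref{eq:corner} and Lemma~\ref{lem:GS}, uniformly in $r$,
\[
\E\max_y\cF(rGy)=N\phi_N(r,0)+\sqrt{NM}\,\big(\cE(\xi_r)+o(1)\big).
\]
This proves \eqref{eq:hop}.

\emph{Ising chains.} We may assume $a<2$. Cut the chain into blocks of length $\ell$ and delete the couplings between blocks. This changes $\cF$ by $O(N\ell^{1-a})$, uniformly in $h$. It therefore changes the quotient in \eqref{eq:corner} by $O(\ell^{1-a}/t)$.

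After the cut, $\cF(rg)$ is a sum of independent terms, each $r\sqrt\ell$-Lipschitz. For $t\sqrt\ell$ small, each term contributes $O((t\sqrt\ell)^3)$ to the logarithm in \eqref{eq:S}, because the second-order terms cancel. The quotient is thus $O(t\sqrt\ell+\ell^{1-a}/t)$. It tends to zero for $\ell=\lceil t^{-1/c}\rceil$ with $\frac12<c<a-1$.

\section{Coordinate and Schatten norms}\label{app:dvo}

Let $s_1,\dots,s_d$ be the moduli of the coordinates of $x$, or the singular values of $x/\sqrt d$. Let $\omega$ be the standard Gaussian law or the semicircle law on $[-2,2]$, respectively. For even $f$, put $\cL_f(x)=\frac{\sqrt N}d\sum_if(s_i)$.

In both cases $x\mapsto s$ is $\sqrt{d/N}$-Lipschitz, and
\[
|\nabla\cL_f|^2=\frac1d\sum_if'(s_i)^2,\qquad \|\nabla^2\cL_f\|_{\rm op}\le\frac{\sup|f''|}{\sqrt N}.
\]
The Hessian bound holds because $\cL_f$ is convex whenever $f$ is even and convex, and $\cL_{x^2}=|x|^2/\sqrt N$. Let $f_0=|x|^p/(p\int|x|^pd\omega)$ and $f_1=f_0-x^2/2$.

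\emph{The mixtures.} For coordinates, the Hermite polynomials satisfy
\[
\E\big[|z|^p\,{\rm He}_{2k}(z)\big]=\E|z|^p\prod_{j=0}^{k-1}(p-2j).
\]
So the series of $\cL_{f_0}$ is the first one in \eqref{eq:mix}.

For matrices, let $e_k(2\cos\vartheta)=\cos2k\vartheta$. The variance formula for real Wishart matrices \cite{BS04} gives ${\rm Var}\,\cL_{e_k}\to k/2$. Also $\|\nabla\cL_{e_k}\|_2^2\to\int e_k'^2d\omega=k^2$. The ratio of these limits is $2k$, which is the degree of $\cL_{e_k}$. So asymptotically all its variance lies in the chaos of order $2k$.

It follows that, for $f=\sum_ka_ke_k$, the series of $\cL_f$ converges coefficientwise to $\frac12\sum_kka_k^2\rho^{2k}$. This extends from polynomials to $f_0$ by the Poincar\'e inequality, since the $e_k'/k$ form an orthonormal basis of the odd functions in $L^2(\omega)$. The Fourier series of $|\cos\vartheta|^p$ gives, for $f_0$,
\[
a_k=\prod_{j=1}^{k-1}\frac{p-2j}{p+2j+2},
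\]
which is the second series in \eqref{eq:mix}. In both cases, subtracting $x^2/2$ removes exactly the term $\rho^2/2$.

\emph{Smoothing.} Let $f$ be $f_0$ or $f_1$, and fix $\eps>0$. Write $f=\tilde f+e$, where $\tilde f$ is even, $\tilde f'$ and $\tilde f''$ are bounded, and $\int e'^2d\omega\le\eps^2$. Put $\theta=\max(1,p-1)$. For every $A\ge1$ we have
\[
|e'(x)|\le\varphi(x)+C_1(|x|-A)_+^\theta ,
\]
where $\varphi$ is even, bounded and Lipschitz, $\int\varphi^2d\omega\le4\eps^2$, and $C_1$ does not depend on $A$.

The function $(d^{-1}\sum_i\varphi(s_i)^2)^{1/2}$ is $O(N^{-1/2})$-Lipschitz. By \eqref{eq:mom}, its $L^{2M}$ norm is at most $2\eps+o(1)$. The function $(d^{-1}\sum_i(s_i-A)_+^{2\theta})^{1/2\theta}$ has Lipschitz constant $d^{-1/2\theta}\sqrt{d/N}$, which is $o(M^{-1/2})$ by assumption. Its $L^{2\theta M}$ norm is therefore at most $(\int(|x|-A)_+^{2\theta}d\omega)^{1/2\theta}+o(1)$. Taking $A$ large gives $\|\nabla\cL_e\|_{2M}\le3\eps+o(1)$. By \eqref{eq:chain}, $\E\max_y|\bar\cL_e(Gy)|\le(C\eps+o(1))\sqrt M$.

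The function $\cL_{\tilde f}$ is $O(1)$-Lipschitz and has Hessian $o(M^{-1/2})$. Lemmas~\ref{lem:GS} and \ref{lem:stein}, with \eqref{eq:chain}, give its expected extrema, and these extrema fluctuate by $O(1)$. Let $\eps\to0$ and use the continuity of $\cE$. In probability, the extrema of $\bar\cL_f(Gy)/\sqrt M$ converge to $\pm\cE(\xi_p)$ for $f=f_0$, and to $\pm\cE(\xi_p-\rho^2/2)$ for $f=f_1$.

\emph{Conclusion.} Taking $p$th roots gives, uniformly in $y$ and in probability,
\[
\frac{\|Gy\|}{(\E\|g\|^p)^{1/p}}=1+\frac{\bar\cL_{f_0}(Gy)}{\sqrt N}+o\Big(\sqrt{\frac MN}\Big).
\]
This proves the first claim of Theorem~\ref{th:dvo}. Dividing by the same expansion for the Euclidean norm replaces $f_0$ by $f_1$. The range of $G$ is a uniformly random subspace, so \eqref{eq:dvo} follows.

\end{document}
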